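# Stochastic Games with Information Acquisition about a Hidden State: Public Equilibria under Mutual-Information Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite discounted stochastic games in which agents privately buy conditionally independent signals about a controlled hidden state and then act in public. The model of Zhang and Zhu is tractable because the state is announced after every period. We remove the announcement and show that a mutual-information cost on freely designed signals takes over its role. If signals may concern past states as well as the current one, then in every Nash equilibrium no agent carries private information into the next period, either about the state or about the other agents' signals. With or without signals about past states, every general-sum game has an equilibrium in public strategies with consistent beliefs. A logit recursion in the common belief and one payoff vector per agent certifies it against all multi-period deviations. The payoff vectors can be dropped in two-agent games that are zero-sum net of costs, but not in general. Conversely, among smooth posterior-separable costs of signals about a current state with at least four values, only multiples of mutual information (at interior beliefs) guarantee equilibria in public strategies.

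## I. Introduction

Agents in networked systems increasingly decide for themselves what to measure. A fleet operator chooses how much to learn about road conditions, pays for that knowledge, and routes its vehicles in view of its competitors. The routes change the conditions, and they also disclose part of what the operator has learned.

Zhang and Zhu [1] model such situations as a *stochastic game with interactive information acquisition* (SGIA). In each period, every agent selects a costly signaling rule, receives a private type, and acts. They introduce the *pipelined perfect Markov Bayesian equilibrium* (PPME), seek verifiable conditions for it, and compare several cost schemes, including mutual information. Their model announces the state at the end of each period, which makes all earlier signals obsolete. Many states, such as demand or equipment wear, persist and are never announced.

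Without the announcement, three difficulties arise. Signals accumulate, so agents must forecast the forecasts of others [2]. An agent who secretly changes her signaling rule acquires a private belief that she can exploit much later. Finally, unexpected actions must be interpreted. For exogenous private information, the common-information approach gives a recursive solution when beliefs do not depend on strategies [3]. When they do, it gives a decomposition [4] that need not have a solution [5].

In this work, we resolve these difficulties for finite games in which actions are public, all private information is purchased, and any finite signal can be bought at a price proportional to its mutual information. Our results are as follows.

- If signals may concern past states, every Nash equilibrium is free of private information at the start of every period (Theorem 1).
- Every game has a public equilibrium with consistent beliefs, described by a finite-dimensional recursion. The same equations, applied agent by agent, are necessary and sufficient for public strategies based on the current state to form a Nash equilibrium (Theorem 2 and Proposition 2).
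- The public state and the common belief suffice for stationary play in zero-sum games, but not in all general-sum games (Theorem 3). With public randomization, approximate equilibria need only finitely many memory states, independently of the discount factor (Theorem 4).
- For signals about a current state with at least four values, mutual information is the only smooth posterior-separable cost, up to scale and at interior beliefs, that guarantees public equilibria (Theorem 5).

The main tool is Lemma 1. It shows that a private belief can raise an agent's payoff above a linear benchmark by at most the price of information times the belief's relative entropy from the common belief.

The closest earlier work concerns a single agent. The cost is that of rational inattention [6], and the static logit conditions are in [7], [8]. Steiner, Stewart and Matějka [9] derive a dynamic logit rule for an exogenous state. They also show that information should not be bought before it is used, which is the idea behind Theorem 1. Miao and Xing [10] give necessary and sufficient conditions for dynamic choice, using a concavity property related to Lemma 1. Forward–backward necessary conditions for controlled states appear in [11]. Games with flexible acquisition have been analyzed in static settings [12], [13], in bargaining [14], and in linear-quadratic Gaussian models [15]. Our treatment of unexpected actions is in the spirit of [14]. To our knowledge, existence and a recursive description of equilibrium were not previously available for general-sum stochastic games of this kind. No result of [1] is used.

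Section II sets up the game. Section III characterizes equilibria, and Section IV treats other costs. All proofs are in the Appendix.

## II. Problem Formulation and Equilibrium

### A. Base Game Model

A base game consists of the following elements.

- A finite set of agents $N=\{1,\dots,n\}$.
- Finite sets $X$ of public states and $S$ of hidden states.
- Finite action sets $A_i$, which may depend on the public state.
- Rewards $R_i(x,s,a)$ and a transition law $T(x',s'|x,s,a)$.
- An initial public state $x_1$, a prior $b_1\in\Delta(S)$, and a discount factor $\delta\in(0,1)$.

The *public history* is $h_t=(x_1,a_1,\dots,a_{t-1},x_t)$. Agents learn about their rewards only through this history and their purchased signals. The timing of [1] is the case $x_{t+1}=(s_t,a_t)$. Noisy, delayed and absent announcements are also covered.

We write $s^t=(s_1,\dots,s_t)$. Let $S(h)$ be the set of current states that can occur together with $h$ when all actions have positive probability. We consider only *feasible* histories, those with $S(h)\neq\emptyset$.

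### B. Interactive Information Acquisition

Period $t$ proceeds in three steps.

1. Knowing $(h_t,\theta_i^{t-1})$, each agent $i$ privately selects a finite type set and a signaling rule $\tau_{i,t}(\cdot|s^t)$ on it.
2. The types $\theta_{i,t}$ are drawn from these rules with independent noise. Each agent observes her own type and draws $a_{i,t}$ from a mixed action $\pi_{i,t}(\cdot|h_t,\theta_i^t)$.
3. The actions become public, and $(x_{t+1},s_{t+1})$ is drawn from $T$.

With *path signals*, every rule is available. With *current signals*, as in [1], a rule may depend only on $s_t$. Results hold for both technologies unless stated otherwise. Randomizing over finitely many rules is included, since the label of the rule can be made part of the type.

### C. Value Functions

Agent $i$ pays $\lambda_i>0$ per unit of information. Her payoff is

$$J_i=\sum_{t\ge1}\delta^{t-1}\Big(\mathbb E\,R_i(x_t,s_t,a_t)-\lambda_i I_{i,t}\Big),\qquad I_{i,t}=I\big(\theta_{i,t};s^t\,\big|\,h_t,\theta_i^{t-1}\big).$$

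The conditional mutual information is computed under the profile being played. We write $D(\cdot\|\cdot)$ for relative entropy and use its chain rule and data-processing inequality [16].

### D. Pipelined Equilibrium with a Hidden State

A strategy is *public* if the agent's type is her action and her choice of rule depends only on $h_t$. It is *direct* if, in addition, the rule involves only the current state. A direct strategy is thus a family of distributions $\sigma_{i,h}(a_i|s)$. Deviations are never required to be public.

**Definition 1.** A direct profile $\sigma$ and beliefs $(b_h)$ form a *pipelined public Bayesian equilibrium* (PPBE) if:

1. $(\sigma,b)$ is a pointwise limit of completely mixed direct profiles and their Bayesian beliefs about the current state;
2. for every $h$, the continuation of $\sigma$ is a Nash equilibrium of the game restarted at $h$ with common prior $b_h$.

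A PPBE is a *PPME* if $\sigma_h$ depends on $h$ only through the current public state and $b_h$.

Our first result shows that, with path signals, public strategies miss no equilibrium outcome.

**Theorem 1.** *With path signals, every Nash equilibrium has the following properties.*

*(i) Each action discloses all that its author knows about the states. Almost surely,*
$$\mathbb P(s^t|h_t,\theta_i^t)=\mathbb P(s^t|h_t,a_{i,t}).$$

*(ii) Given $h_t$, the variables $s^t,\theta_1^{t-1},\dots,\theta_n^{t-1}$ are mutually independent.*

*(iii) Some Nash equilibrium in public strategies has the same law of states and actions, and the same payoffs.*

By (ii), all agents begin each period on the equilibrium path with the same, commonly known belief about the states.

## III. Equilibrium Characterizations

A *tree game* is defined like a base game, except that the finite set of hidden states may vary with $t$, and that $T$ and the uniformly bounded rewards may depend on the whole public history. We need this generality because an agent facing fixed opponents plays a one-agent tree game.

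### A. Logit Fixed-Point Alignment

For each $i$ and $h$, take $q_{i,h}\in\Delta(A_i)$ and a function $Q_{i,h}$ on $S(h)\times A_i$. Define

$$
\begin{aligned}
V_{i,h}(s)&=\lambda_i\log\sum_{a_i}q_{i,h}(a_i)\,e^{Q_{i,h}(s,a_i)/\lambda_i},\\
\rho_{i,h}(s,a_i)&=e^{(Q_{i,h}(s,a_i)-V_{i,h}(s))/\lambda_i},\\
\sigma_{i,h}(a_i|s)&=q_{i,h}(a_i)\,\rho_{i,h}(s,a_i).
\end{aligned}\tag{LG}
$$

**Definition 2.** A family $(q,Q,b)$, with $Q$ uniformly bounded and initial belief $b_1$, is an *aligned system* if, at every $h$ with current public state $x$, and for all $i$, $s\in S(h)$ and $a_i$,

$$Q_{i,h}(s,a_i)=\sum_{a_{-i}}\sigma_{-i,h}(a_{-i}|s)\Big[R_i(x,s,a)+\delta\sum_{x',s'}T(x',s'|x,s,a)V_{i,hax'}(s')\Big],\tag{AL1}$$

$$Z_{i,h}(a_i):=\sum_s b_h(s)\rho_{i,h}(s,a_i)\le1,\tag{AL2}$$

and, for every feasible successor $hax'$,

$$b_{hax'}(s')\ \propto\ \sum_s b_h(s)\prod_{j\in N}\rho_{j,h}(s,a_j)\,T(x',s'|x,s,a).\tag{AL3}$$

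Since $\sum_{a_i}q_{i,h}(a_i)Z_{i,h}(a_i)=1$, (AL2) is an equality on the support of $q_{i,h}$. The update (AL3) uses $\rho$ in place of $\sigma$. It agrees with Bayes' rule after expected actions, and it remains defined and continuous after unexpected ones. Because $\rho>0$, the support of $b_h$ is $S(h)$.

**Proposition 1.** *Every tree game has an aligned system.*

The posterior that the system attaches to action $a_i$ is

$$\gamma_{i,h}(s|a_i)=b_h(s)\rho_{i,h}(s,a_i)/Z_{i,h}(a_i).$$

**Lemma 1.** *Fix an aligned system of a tree game. Restart the game at $h$ with any prior $p\in\Delta(S(h))$, and let all agents but $i$ follow $\sigma$. For any strategy of $i$, let $p_t$ and $r_t$ be her beliefs about $s_t$ before and after she observes $\theta_{i,t}$. Put $\gamma_t=\gamma_{i,h_t}(\cdot|a_{i,t})$ and $Z_t=Z_{i,h_t}(a_{i,t})$. Then*

$$J_i\le\langle p,V_{i,h}\rangle+\lambda_iD(p\|b_h)-\lambda_i\,\mathbb E\sum_{t\ge1}\delta^{t-1}\big[(1-\delta)D(r_t\|\gamma_t)-\log Z_t\big].\tag{PB}$$

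*If $p=b_h$, then $\sigma_i$ earns $\langle b_h,V_{i,h}\rangle$ and is a best reply. In that case every best reply satisfies $r_t=\gamma_t$, $Z_t=1$ and $p_t=b_{h_t}$ almost surely.*

For a direct profile $\sigma$, let $\mathtt B_i[\sigma_{-i}]$ be the one-agent tree game in which nature draws $a_{-i}$ from $\sigma_{-i}$. Its next public state is $(a_{-i},x')$, and its reward is the average of $R_i$ over $a_{-i}$.

**Theorem 2.** *Consider any base game.*

*(i) Every aligned system yields a PPBE $(\sigma,b)$, in which agent $i$'s payoff from $h$ is $\langle b_h,V_{i,h}\rangle$.*

*(ii) A PPBE exists. In particular, pure selection of signaling rules and $|A_i|$ types suffice.*

*(iii) A direct profile $\sigma$ is a Nash equilibrium if and only if, for each $i$, the game $\mathtt B_i[\sigma_{-i}]$ has an aligned system whose strategy equals $\sigma_i$ at all pairs $(h,s)$ of positive probability under $\sigma$.*

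### B. Markov Representations

Conditions (AL1)–(AL3) link each period only to the next, through the triple $(x,b,V)$. Hence the set iteration of Abreu, Pearce and Stacchetti [17] applies in finite dimension, although a deviator may hold private beliefs.

Let $M=\max|R_i|/(1-\delta)$. Let $\mathcal W_0$ consist of all $(x,b,V)$ with $V\in[-M,M]^{N\times\operatorname{supp}b}$. Let $\mathcal W_{k+1}$ consist of the triples that satisfy (LG) and (AL1)–(AL3) for one period, for some $(q,Q)$ and some successor triples in $\mathcal W_k$.

**Proposition 2.** *The sets $\mathcal W_k$ decrease to the set $\mathcal W$ of initial triples of aligned systems with $|Q|\le M$. Every $(x,b)$ occurs in $\mathcal W$. Every point of $\mathcal W$ starts a PPBE generated by a time-invariant rule with state $(x,b,V)\in\mathcal W$.*

We next ask whether $V$ can be removed from the state.

**Theorem 3.** *(i) Let $n=2$, and suppose that agent 1 maximizes and agent 2 minimizes*
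$$U=\sum_{t\ge1}\delta^{t-1}\big(\mathbb E\,R(x_t,s_t,a_t)-\lambda_1I_{1,t}+\lambda_2I_{2,t}\big).$$
*Then a PPME exists.*

*(ii) Some general-sum game with three agents and two hidden states has no PPME.*

For approximate equilibrium, finitely many beliefs suffice. A *public automaton* has finitely many states and moves by a public lottery that depends on its current state and on $(a_t,x_{t+1})$. Its states become part of the public history.

**Theorem 4.** *Let $m=|S|$, $\bar\lambda=\max_i\lambda_i$ and $\varepsilon>0$. There are a public automaton with at most*
$$c_m\,|X|\,(1+\bar\lambda/\varepsilon)^{(m-1)/2}$$
*states and a direct profile, depending on the history only through the automaton's state, from which no agent can gain more than $\varepsilon/(1-\delta)$ ex ante. The constant $c_m$ depends only on $m$.*

The permitted gain is $\varepsilon$ per period. The size bound does not involve $\delta$, the rewards, the number of agents, or any mixing property of $T$.

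### C. Discussion

Under the timing of [1], (AL3) makes $b_h$ a fixed function of the public state. The fixed point in Proposition 1 can then be taken over the finite set $X$, which gives an exact finite-state PPME.

Alignment also parallels the perfect-information reformulation in [1]. Suppose that the state is observed and agent $i$ pays the state-action cost $\lambda_i\log\rho_{i,h}(s,a_i)$. By (LG) and (AL1), she is indifferent among all her actions. Conditions (AL2) and (AL3) turn this perfect-information equilibrium into an equilibrium of the hidden-state game.

Our arguments need public actions and unrestricted menus of rules. They do not cover free private signals, such as privately observed rewards. Theorem 4 reduces approximate equilibrium to a finite-dimensional fixed-point problem, but we do not claim that this problem can be solved efficiently.

## IV. Cognition Cost Schemes

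We now work with current signals and replace mutual information by a *smooth posterior-separable* cost. A rule that moves the agent's belief from $p$ to a random posterior $r$ costs $\mathbb E\,d(r,p)$. Here $d:\Delta(S)^2\to[0,\infty]$ is convex in its first argument, satisfies $d(p,p)=0$, and is finite and $C^2$ on pairs of interior beliefs. Mutual information corresponds to $d=\lambda D$.

**Theorem 5.** *Let $|S|\ge4$ and let $d$ be as above. Suppose that every one-agent base game with hidden state set $S$ has an optimal strategy that is direct. Then there is $\lambda\ge0$ such that $d(r,p)=\lambda D(r\|p)$ for all interior $r$ and $p$.*

Thus Theorem 2(ii) fails, already with one agent, for every cost in this class that is not of this form. The proof combines two ideas known in other settings. One is that costs which cannot be lowered by sequential learning are governed by their local quadratic form [18]. The other is that monotonicity under stochastic maps singles out the Fisher metric and relative entropy [19], [20]. We give a self-contained argument.

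## References

[1] T. Zhang and Q. Zhu, "Stochastic game with interactive information acquisition: Pipelined perfect Markov Bayesian equilibrium," arXiv:2203.09725.

[2] R. M. Townsend, "Forecasting the forecasts of others," *J. Polit. Econ.*, 1983.

[3] A. Nayyar, A. Gupta, C. Langbort, and T. Başar, "Common information based Markov perfect equilibria for stochastic games with asymmetric information: Finite games," *IEEE Trans. Autom. Control*, 2014.

[4] Y. Ouyang, H. Tavafoghi, and D. Teneketzis, "Dynamic games with asymmetric information: Common information based perfect Bayesian equilibria and sequential decomposition," *IEEE Trans. Autom. Control*, 2017.

[5] D. Tang, H. Tavafoghi, V. Subramanian, A. Nayyar, and D. Teneketzis, "Dynamic games among teams with delayed intra-team information sharing," arXiv:2102.11920.

[6] C. A. Sims, "Implications of rational inattention," *J. Monetary Econ.*, 2003.

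[7] F. Matějka and A. McKay, "Rational inattention to discrete choices: A new foundation for the multinomial logit model," *Amer. Econ. Rev.*, 2015.

[8] A. Caplin, M. Dean, and J. Leahy, "Rational inattention, optimal consideration sets, and stochastic choice," *Rev. Econ. Stud.*, 2019.

[9] J. Steiner, C. Stewart, and F. Matějka, "Rational inattention dynamics: Inertia and delay in decision-making," *Econometrica*, 2017.

[10] J. Miao and H. Xing, "Dynamic discrete choice under rational inattention," *Econ. Theory*, doi:10.1007/s00199-023-01512-1.

[11] T. Tanaka, H. Sandberg, and M. Skoglund, "Transfer-entropy-regularized Markov decision processes," arXiv:1708.09096.

[12] M. Yang, "Coordination with flexible information acquisition," *J. Econ. Theory*, 2015.

[13] T. Denti, "Unrestricted information acquisition," *Theor. Econ.*, 2023.

[14] D. Ravid, "Ultimatum bargaining with rational inattention," *Amer. Econ. Rev.*, 2020.

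[15] H. Afrouzi, "Strategic inattention, inflation dynamics, and the non-neutrality of money," CESifo Working Paper 8218.

[16] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[17] D. Abreu, D. Pearce, and E. Stacchetti, "Toward a theory of discounted repeated games with imperfect monitoring," *Econometrica*, 1990.

[18] A. W. Bloedel and W. Zhong, "The cost of optimally acquired information," working paper.

[19] N. N. Čencov, *Statistical Decision Rules and Optimal Inference*. Amer. Math. Soc., 1982.

[20] J. Jiao, T. Courtade, A. No, K. Venkat, and T. Weissman, "Information measures: The curious case of the binary alphabet," *IEEE Trans. Inf. Theory*, 2014.

[21] I. L. Glicksberg, "A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points," *Proc. Amer. Math. Soc.*, 1952.

[22] B. Ziliotto, "Mertens conjectures in absorbing games with incomplete information," arXiv:2106.09405.

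## Appendix

### A. Proof of Proposition 1

We use the following theorem [21]: a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has a closed graph and nonempty convex values.

Let $M=\sup|R_i|/(1-\delta)$, and give

$$\mathcal K=\prod_{h,i}\Big(\Delta(A_i)\times[-M,M]^{S(h)\times A_i}\Big)$$

the product topology. For $(q,Q)\in\mathcal K$, define $V,\rho,\sigma$ by (LG) and $b$ by (AL3). Then $|V|\le M$. Since $\rho>0$, each $b_h$ is a continuous function of finitely many coordinates.

Map $(q,Q)$ to the set of pairs $(q',Q')$ in which $Q'$ is the right side of (AL1) and each $q'_{i,h}$ maximizes the concave function

$$\alpha\mapsto\sum_s b_h(s)\log\sum_{a_i}\alpha(a_i)e^{Q_{i,h}(s,a_i)/\lambda_i}\quad\text{on }\Delta(A_i).\tag{1}$$

We have $|Q'|\le(1-\delta)M+\delta M=M$. The values are nonempty and convex, and the graph is closed by continuity. Hence there is a fixed point, and it satisfies (AL1) and (AL3). The derivative of (1) at $q_{i,h}$ toward the vertex $a_i$ equals $Z_{i,h}(a_i)-1$. It is nonpositive at a maximum, which is (AL2). ∎

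### B. Proof of Lemma 1

We drop the index $i$ from $V,Q,R,\lambda$ and $I$. Put

$$\Phi_t=\langle p_t,V_{h_t}\rangle+\lambda D(p_t\|b_{h_t}).$$

The beliefs $p_t$ and $r_t$ are supported in $S(h_t)$, so all divergences below are finite. Each period has finitely many private histories, so all expectations are finite sums.

Let $\mathbb E_t$ denote expectation given $(h_t,\theta_i^t,a_{i,t})$. Under this conditioning $s_t$ has law $r_t$, and $(a_{-i,t},x_{t+1},s_{t+1})$ is drawn from the kernel

$$\Lambda(a_{-i},x',s'|s)=\sigma_{-i,h_t}(a_{-i}|s)\,T\big(x',s'|x_t,s,(a_{i,t},a_{-i})\big).$$

Thus $p_{t+1}$ is the conditional law of $s'$ under $r_t\Lambda$, given the observed $(a_{-i},x')$. By (AL3), $b_{h_{t+1}}$ is the corresponding conditional law under $\gamma_t\Lambda$. Indeed, the factors $q_{j,h_t}(a_j)$, $j\ne i$, are positive for actions that occur, and they cancel. The chain rule and data processing give

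$$\mathbb E_t\,D(p_{t+1}\|b_{h_{t+1}})\le D(r_t\Lambda\|\gamma_t\Lambda)\le D(r_t\|\gamma_t).\tag{2}$$

By (LG), $Q_{h_t}(\cdot,a_{i,t})=V_{h_t}+\lambda\log(\gamma_t/b_{h_t})+\lambda\log Z_t$. Together with (AL1), this yields

$$
\begin{aligned}
\mathbb E_t\big[R_t+\delta\langle p_{t+1},V_{h_{t+1}}\rangle\big]&=\langle r_t,Q_{h_t}(\cdot,a_{i,t})\rangle\\
&=\langle r_t,V_{h_t}\rangle+\lambda D(r_t\|b_{h_t})-\lambda D(r_t\|\gamma_t)+\lambda\log Z_t,
\end{aligned}\tag{3}
$$

where $R_t$ is the period-$t$ reward. Given $(h_t,\theta_i^{t-1})$, the mean of $r_t$ is $p_t$. Therefore

$$\mathbb E\,D(r_t\|b_{h_t})=\mathbb E\,D(p_t\|b_{h_t})+I(\theta_{i,t};s_t|h_t,\theta_i^{t-1})\le\mathbb E\,D(p_t\|b_{h_t})+I_t.\tag{4}$$

Combining (2)–(4),

$$\mathbb E R_t-\lambda I_t+\delta\,\mathbb E\Phi_{t+1}\le\mathbb E\Phi_t-\lambda\,\mathbb E\big[(1-\delta)D(r_t\|\gamma_t)-\log Z_t\big].$$

Multiply by $\delta^{t-1}$ and sum. Since $\Phi_t\ge-\sup|V|$, we obtain (PB).

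Now let $p=b_h$ and let the agent use $\sigma_i$. If $p_t=b_{h_t}$, she plays only actions in the support of $q_{i,h_t}$. For these, $Z_t=1$ and $r_t=\gamma_t$, and hence $p_{t+1}=b_{h_{t+1}}$. Her rule involves only $s_t$, so (2) and (4) are both equalities, and $\Phi_t$ is bounded. Her payoff is therefore $\langle b_h,V_h\rangle$.

Both terms in the bracket of (PB) are nonnegative. Hence $\sigma_i$ is optimal, and every best reply has $r_t=\gamma_t$ and $Z_t=1$. Then (2) gives $p_{t+1}=b_{h_{t+1}}$. ∎

### C. Proof of Theorem 1

We first integrate out the opponents' types. Along a play, let

$$f_{j,t}=\prod_{k\le t}\tau_{j,k}(\theta_{j,k}|s^k)\,\pi_{j,k}(a_{j,k}|h_k,\theta_j^k),$$

where the rules are those that agent $j$'s strategy selects. Let $w(s^t,h_t)$ be the product of the prior and the transition probabilities. Then

$$\mathbb P(s^t,h_t,\theta^{t-1})=w\prod_jf_{j,t-1},\qquad\mathbb P(s^t,h_t,\theta^t,a_t)=w\prod_jf_{j,t}.\tag{5}$$

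Put $F_{j,t}=\sum_{\theta_j^t}f_{j,t}$ and $F_{j,0}=1$. Since $\sum_{a_{j,t}}F_{j,t}=F_{j,t-1}$, the ratio

$$\kappa_j(a_{j,t}|s^t,h_t)=F_{j,t}/F_{j,t-1}$$

defines a public strategy. We take it to be uniform when the denominator is zero. Its product along a play is $F_{j,t}$. Summing (5) over the opponents' types shows that, whatever agent $i$ does, the joint law of states, actions and her own types is unchanged if the opponents switch to $\kappa_{-i}$.

Agent $i$ therefore faces a one-agent tree game. Its hidden state is $s^t$, its next public state is $(a_{-i,t},x_{t+1})$, and its reward is the $\kappa_{-i}$-average of $R_i$. By Proposition 1, this game has an aligned system. The system's strategy is available to her because she has path signals.

Her equilibrium strategy is a best reply. By Lemma 1, her posterior about $s^t$ is a function of $(h_t,a_{i,t})$, and her prior about $s^t$ is a function of $h_t$. Taking conditional expectations identifies these functions as $\mathbb P(s^t|h_t,a_{i,t})$ and $\mathbb P(s^t|h_t)$. This proves (i). It also shows that $\theta_i^{t-1}$ is independent of $s^t$ given $h_t$.

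By (5), the histories $\theta_j^{t-1}$ are mutually independent given $(s^t,h_t)$. Their conditional laws do not depend on $s^t$, so (ii) follows.

Finally, the profile $\kappa$ induces the same law of states and actions. Under $\kappa$, agent $i$ buys $I(a_{i,t};s^t|h_t)$ units of information in period $t$. By the identification of her prior and posterior above, this equals her original $I_{i,t}$. Her payoff and the payoffs of all her deviations are thus unchanged, which proves (iii). ∎

### D. Proof of Theorem 2

(i) Lemma 1 gives the payoffs and the second condition of Definition 1. For the first condition, take completely mixed $q^k\to q$ and set

$$\sigma^k_{i,h}(a_i|s)=\frac{q^k_{i,h}(a_i)\rho_{i,h}(s,a_i)}{\sum_{a_i'}q^k_{i,h}(a_i')\rho_{i,h}(s,a_i')}.$$

The denominators tend to one, so $\sigma^k\to\sigma$. In Bayes' rule the factors $q^k_{i,h}(a_i)$ cancel. By induction on the length of $h$, the beliefs converge to those given by (AL3).

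(ii) This follows from (i) and Proposition 1.

(iii) If such systems exist, then $\sigma_i$ induces the same law as the strategy of agent $i$'s system. That strategy is a best reply by Lemma 1.

Conversely, let $\sigma_i$ be a best reply, and take any aligned system $(q',Q',b')$ of $\mathtt B_i[\sigma_{-i}]$. At a history $h$ of positive probability, put $q_h(a_i)=\mathbb P(a_i|h)$. By Lemma 1, the agent's prior at $h$ is $b'_h$, and her posterior after each action that she uses is $b'_h\,\rho'_h(\cdot,a_i)$. Bayes' rule gives

$$\sigma_{i,h}(a_i|s)=q_h(a_i)\rho'_h(s,a_i),\qquad s\in\operatorname{supp}b'_h.$$

Summing over $a_i$ shows that replacing $q'_h$ by $q_h$ leaves $V'_h$ and $\rho'_h$ unchanged. In a one-agent game, (AL1)–(AL3) involve $q$ only through $V$ and $\rho$. Making this replacement at all such histories gives the required system. ∎

### E. Proof of Proposition 2

Fix $(x,b)$, and let $\mathcal K$ be the compact set of Appendix A for the game started there. Let $\mathcal K_k\subseteq\mathcal K$ be the closed set on which (AL1) and (AL2) hold in the first $k$ periods.

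The fiber of $\mathcal W_k$ over $(x,b)$ is the image of $\mathcal K_k$ under the continuous map that returns the initial $V$. For $k=0$, this follows by taking $Q$ independent of the action. The induction step joins one period to the continuations of its successors.

The sets $\mathcal K_k$ are nested and compact, and their intersection is nonempty by Appendix A. The intersection of their images therefore equals the image of their intersection. This proves the first two claims.

For each point of $\mathcal W$, choose one aligned system with $|Q|\le M$ starting there. Keep only its first-period $(q,Q)$ and its successor triples, which again lie in $\mathcal W$. Iterating these choices gives a bounded family that satisfies (AL1)–(AL3) at every history. Theorem 2(i) applies. ∎

### F. Proof of Theorem 3

**(i)** Put

$$\ell_{j,h}(s)=D(\sigma_{j,h}(\cdot|s)\|q_{j,h})=\sum_{a_j}\sigma_{j,h}(a_j|s)\log\rho_{j,h}(s,a_j).$$

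Call a system *zero-sum aligned* if it is aligned for the rewards $R+\lambda_2\ell_{2,h}$ and $-R+\lambda_1\ell_{1,h}$, and if $V_1=-V_2=:V$.

*Existence.* Use variables $q_{i,h}$, $P_{i,h}(s,a_i)\in[-M,M]$ and $V_h(s)\in[-M,M]$. Compute $\rho_i$ and $\sigma_i$ from (LG) with $P_i$ in place of $Q_i$, and compute $b$ from (AL3). For each $(h,s)$, set

$$G(a)=R(x,s,a)+\delta\sum_{x',s'}T(x',s'|x,s,a)V_{hax'}(s'),$$

$$L(\alpha_1,\alpha_2)=G(\alpha_1,\alpha_2)-\lambda_1D(\alpha_1\|q_1)+\lambda_2D(\alpha_2\|q_2),$$

where $G$ is extended bilinearly to mixed actions. Note that $|G|\le M$.

Update $P_1$ to $G(\cdot,\sigma_2)$ and $P_2$ to $-G(\sigma_1,\cdot)$. Update $V$ to the projection of $L(\sigma_1,\sigma_2)$ onto $[-M,M]$, and update $q_i$ by (1) with $P_i$ in place of $Q_i$. Since $\ell_j$ is continuous, a fixed point exists as in Appendix A.

The logit distribution maximizes $\langle\alpha,P_i\rangle-\lambda_iD(\alpha\|q_i)$, and the maximum is $\lambda_i\log\sum q_ie^{P_i/\lambda_i}$. At the fixed point, $(\sigma_1,\sigma_2)$ is therefore a saddle point of $L$, and

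$$-M\le L(q_1,\sigma_2)\le L(\sigma_1,\sigma_2)\le L(\sigma_1,q_2)\le M.$$

So the projection is inactive. Set $Q_i=P_i+\lambda_j\ell_j$, where $j\ne i$. This leaves $\rho_i$ unchanged and gives $V_1=V=-V_2$. The resulting system is zero-sum aligned, with $|Q|\le3M$.

*Optimality.* Suppose that agent $j$ uses $\sigma_j$. Whatever the prior and the opponent's strategy,

$$I_{j,t}=\mathbb E\,D\big(\sigma_{j,h_t}(\cdot|s_t)\,\big\|\,\mathbb P(a_{j,t}=\cdot\,|h_t)\big)\le\mathbb E\,\ell_{j,h_t}(s_t).\tag{6}$$

For a zero-sum aligned system starting at $(x,b)$ and any prior $p\in\Delta(\operatorname{supp}b)$, Lemma 1 now gives

$$
\begin{aligned}
U&\le\langle p,V\rangle+\lambda_1D(p\|b)&&\text{if agent 2 uses }\sigma_2,\\
U&\ge\langle p,V\rangle-\lambda_2D(p\|b)&&\text{if agent 1 uses }\sigma_1.
\end{aligned}\tag{7}
$$

Taking $p=b$ shows that $\sigma$ is a saddle point, and the same holds after every history. The beliefs are consistent as in Appendix D.

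*Stationarity.* Take two zero-sum aligned systems starting at $(x,b)$, with initial vectors $V$ and $V'$. Play agent 1's strategy from one against agent 2's strategy from the other, and then exchange the roles of the two systems. By (7),

$$|\langle p,V-V'\rangle|\le(\lambda_1+\lambda_2)D(p\|b).$$

Taking $p=b$ gives $\langle b,V-V'\rangle=0$. Taking $p=(1-\alpha)b+\alpha e_s$ with $s\in\operatorname{supp}b$ then gives $\alpha|V(s)-V'(s)|=O(\alpha^2)$. Hence $V=V'$.

Thus $V$ is a function of $(x,b)$. For each $(x,b)$, keep the first-period data of one system constructed above. These data fit together into a zero-sum aligned system, as in Appendix E, and this system is a PPME.

**(ii)** As in the examples of [5], equilibrium will force different randomizations at the same belief.

We use the following one-period case of Theorem 2(iii); see also [8]. Let $\lambda=1$, let the prior $\mu$ be interior, and let action 1 pay $u(s)$ more than action 0. Always playing 0 is optimal only if $\langle\mu,e^u\rangle\le1$. Always playing 1 is optimal only if $\langle\mu,e^{-u}\rangle\le1$. If an optimal rule uses both actions, the posteriors after them satisfy $\gamma^0=\gamma^1e^{-u}$.

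Let all $\lambda_i=1$ and $\eta=1/10$. The hidden state $s\in\{0,1\}$ is constant, with $\mathbb P(s=1)=3/8$. Agents who are not mentioned have a single action, and rewards that are not mentioned are zero.

1. Nature publicly draws $k\in\{1,2\}$ uniformly.
2. Agent 1 chooses $a_1\in\{0,1\}$. Action 0 ends play. Action 1 pays her $\log(2/3)+s\log3-\eta k/3$ and leads to a public state that does not depend on $k$.
3. At that state, agents 2 and 3 choose $a_2,a_3\in\{0,1\}$, and play ends. Agent 2 receives $\log3$ if $a_2=s$. Agent 3 receives $a_3(a_2-\frac14-\frac s2)$. Agent 1 receives $\eta a_3/\delta$.

Consider any direct Nash equilibrium, and fix $k$. For agent 1 we have $\langle\mu,e^u\rangle\ge\frac76e^{-\eta}>1$ and $\langle\mu,e^{-u}\rangle\ge\frac98e^{-\eta}>1$. She therefore uses both actions, and the belief $\beta=\mathbb P(s=1|k,a_1=1)$ is interior.

Agent 2 always plays 0 if $\beta\le\frac14$, and always plays 1 if $\beta\ge\frac34$. In between, her posteriors are $\frac14$ and $\frac34$, so

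$$\sigma_2(1|1)=\frac32-\frac3{8\beta},\qquad\sigma_2(1|0)=\frac{4\beta-1}{8(1-\beta)}.$$

In both states, $\sigma_2(1|s)-\frac14-\frac s2$ thus has the sign of $\beta-\frac12$. Agent 3 consequently buys no information. She plays 1 with a probability $z$ that equals 1 if $\beta>\frac12$ and 0 if $\beta<\frac12$.

Agent 1's condition $\langle\gamma^1,e^{-u}\rangle=1$ now reads

$$\beta=\tfrac32-e^{\eta(z-k/3)}.$$

Both $\beta>\frac12$ and $\beta<\frac12$ contradict this equation. Hence $\beta=\frac12$ and $z=k/3$. The two values of $k$ lead to the same public state and belief but to different play, so no PPME exists. ∎

### G. Proof of Theorem 4

We round beliefs at random onto a grid, a device also used in [22]. Here the rounding is unbiased on the logarithmic scale.

*Rounding.* Let $L=\lceil(m\bar\lambda/\varepsilon)^{1/2}\rceil$. Round each coordinate $u=b(s)$ independently, as follows. If $u\le L^{-2}$, set $\hat u=L^{-2}$. Otherwise, choose $\hat u$ between the two neighboring numbers $(k/L)^2$ and $((k+1)/L)^2$ so that $\mathbb E\log\hat u=\log u$. Let $\hat b$ be the normalized vector. Its law is continuous in $b$.

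For $y,z>0$, the function $g(t)=(1-t)y^2+tz^2-y^{2(1-t)}z^{2t}$ is concave and nonnegative on $[0,1]$. Hence

$$g(t)\le g(t)+g(1-t)\le2g(\tfrac12)=(z-y)^2.$$

It follows that $\mathbb E\hat u\le u+L^{-2}$. By Jensen's inequality, whenever $b(s)>0$,

$$\mathbb E\log\frac{b(s)}{\hat b(s)}\le\mathbb E\log\sum_{s'}\hat u(s')\le\frac m{L^2}\le\frac\varepsilon{\bar\lambda}.$$

Therefore, for every $p\in\Delta(\operatorname{supp}b)$,

$$\mathbb E\,D(p\|\hat b)\le D(p\|b)+\varepsilon/\bar\lambda.\tag{8}$$

Each output comes from an integer vector whose Euclidean norm is within $\sqrt m$ of $L$. Comparing volumes, the set $\mathcal G$ of outputs has $O_m(L^{m-1})$ elements, as the theorem requires.

*The automaton.* Its states are the pairs $(x,c)\in X\times\mathcal G$. It starts by rounding $b_1$. After each period, it updates $c$ by (AL3) and rounds the result.

Index $(q,Q)$ by automaton states. Impose (AL2) with belief $c$, and impose (AL1) with the continuation vector averaged over the rounding. All grid beliefs have full support and the rounding law is continuous, so the argument of Appendix A gives a solution. Let $v_i=\mathbb E\langle b_1,V_{i,(x_1,\hat b_1)}\rangle$.

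*Incentives.* Given the public data, the lotteries carry no information about the hidden state. The proof of Lemma 1 therefore applies with the automaton's belief in place of $b_{h_t}$. By (8), the initial divergence has mean at most $\varepsilon/\bar\lambda$, and (2) acquires an extra term $\varepsilon/\bar\lambda$. Every strategy of agent $i$ thus earns at most $v_i+\varepsilon/(1-\delta)$.

Under $\sigma$, (6) bounds $I_{i,t}$ by $\mathbb E\log\rho_i(s_t,a_{i,t})$. Since $V_i=Q_i-\lambda_i\log\rho_i$, iterating (AL1) shows that the discounted sum of $R_i-\lambda_i\log\rho_i$ has mean $v_i$. Hence $\sigma_i$ earns at least $v_i$. ∎

### H. Proof of Theorem 5

Unless noted otherwise, beliefs are interior and random beliefs take finitely many values. Derivatives are taken along the simplex. Let $P$ be a stochastic matrix on $S$ with no zero column.

*Step 1: Learning early is never cheaper.* Let $r$ have mean $p$, and let $\mathbb E[z|r]=rP$. We claim that

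$$\mathbb E\,d(z,pP)\le\mathbb E\,d(r,p)+\mathbb E\,d(z,rP).\tag{9}$$

Consider the following game with prior $p$. Period 1 has a single action and no reward, and the state then moves by $P$. Period 2 has one action for each value of $z$. The expected reward of that action is the affine tangent to $d(\cdot,pP)$ at that value. Play then ends.

A direct strategy learns nothing in period 1. By convexity, its period-2 reward never exceeds its cost, at any posterior, interior or not. So it earns at most zero, and by hypothesis so does every strategy. Acquiring $r$, then acquiring $z$, and playing the matching action earns

$$-\mathbb E\,d(r,p)+\delta\,\mathbb E\big[d(z,pP)-d(z,rP)\big].$$

Letting $\delta\to1$ proves (9).

*Step 2: Local consequences.* Since $d\ge0$ and $d(p,p)=0$, we have $\nabla_1d(p,p)=0$. Let $g_p=\nabla_1^2d(p,p)$, which is positive semidefinite.

In (9), let the first posterior equal a fixed belief $r$ with probability $\alpha$, and $(p-\alpha r)/(1-\alpha)$ otherwise. In the latter event, let nothing further be learned. That event contributes $O(\alpha^2)$. Dividing by $\alpha$ and letting $\alpha\to0$ gives

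$$\mathbb E\,d(z,pP)\le d(r,p)+\mathbb E\,d(z,rP)\qquad\text{whenever }\mathbb Ez=rP.\tag{10}$$

Taking $z\equiv rP$ gives $d(rP,pP)\le d(r,p)$. Expanding at $r=p$,

$$g_{pP}(vP,vP)\le g_p(v,v).\tag{11}$$

Next take $P$ to be the identity in (10). Let the final posterior equal a fixed belief $z$ with probability $\alpha$, and $(r-\alpha z)/(1-\alpha)$ otherwise. The terms of first order in $\alpha$ give

$$d(z,p)\le d(z,r)+d(r,p)+\nabla_1d(r,p)\cdot(z-r).$$

Equality holds at $r=p$, so the derivative of the right side in $r$ vanishes there. For every tangent vector $v$, this means

$$\nabla_2d(z,p)\cdot v=-g_p(v,z-p).\tag{12}$$

*Step 3: Identification of $g$.* For a nonempty proper subset $B\subset S$, put

$$v_B^p(s)=p(s)\big(\mathbf 1_B(s)-p(B)\big).$$

Suppose that $p(B)=p'(B')$. Let $P$ have rows $p'(\cdot|B')$ on $B$ and rows $p'(\cdot|S\setminus B')$ elsewhere. Then $pP=p'$ and $v_B^pP=v_{B'}^{p'}$. Applying (11) in both directions shows that

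$$g_p(v_B^p,v_B^p)=\varphi(p(B))$$

for a single continuous function $\varphi$ on $(0,1)$.

The vectors $v_B^p$ are additive over disjoint sets. Hence, for disjoint $B$ and $C$ whose union is proper,

$$g_p(v_B^p,v_C^p)=\psi(p(B),p(C)),\qquad\psi(x,y)=\tfrac12\big[\varphi(x+y)-\varphi(x)-\varphi(y)\big].$$

Since $|S|\ge4$, three singletons can have any positive masses $x,y,y'$ with sum below one. Bilinearity then gives $\psi(x,y+y')=\psi(x,y)+\psi(x,y')$. By continuity, $\psi(x,y)=c(x)y$. By symmetry, $c(x)/x=c(y)/y$ whenever $x+y<1$, so this ratio is a constant $-\lambda$.

Thus $g_p(v^p_{\{s\}},v^p_{\{s'\}})=-\lambda p(s)p(s')$ for $s\ne s'$. The singleton vectors sum to zero and span the tangent space, so these values determine $g_p$. The form $\lambda\sum_s v(s)w(s)/p(s)$ takes the same values. Therefore

$$g_p(v,w)=\lambda\sum_s\frac{v(s)w(s)}{p(s)},\qquad\lambda\ge0.$$

By (12), $\nabla_2d(z,p)\cdot v=-\lambda\sum_sv(s)z(s)/p(s)$. This is also the derivative of $\lambda D(z\|p)$ in $p$. Both functions vanish at $p=z$, so they agree on the interior of the simplex. ∎
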